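# A Depth Threshold for Complete Concept-based Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of concepts is *complete* for a neural network when the network's output can be recovered from the concept values. The known general guarantee assumes that the concepts reconstruct the latent representation. We ask when a small complete set exists at all. For prediction heads whose weight matrices have spectral norm at most one, the answer changes abruptly with depth.

With one hidden layer, $\lceil 1/\varepsilon^2\rceil$ concepts give error $\varepsilon$ in every latent dimension $d$. With two hidden layers, we construct for each $\delta>0$ an explicit head of width at most $2d$ whose output variance is bounded below independently of $d$, and for which $d^{1-\delta}$ concepts explain only a vanishing fraction of that variance. This holds even if the concepts are selected for each input from a dictionary of size $\exp(d^{\delta/20})$ and then processed by an arbitrary function. It covers PCA, NMF, $k$-means, sparse autoencoders, matching pursuit, the Lasso, and sparsely activated ReLU encoders of any depth. Since $d$ concepts always suffice, the exponent is optimal.

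## 1 Introduction

Concept-based explainable AI describes a network's predictions through a few quantities extracted from one of its layers. Most discovery methods obtain these quantities by dictionary learning (Fel et al., 2023; Bricken et al., 2023). Their dictionaries may be very large, but only a few concepts should be active on any input. Such explanations leave part of the model's behavior unaccounted for (Engels et al., 2024). It is natural to hope that larger dictionaries, deeper encoders, or better objectives will remove this remainder.

Kůr et al. (2026) give a framework in which the hope can be stated. A model is split as $f=g\circ h$, and an encoder $E$ maps the latent vector $h(x)\in\mathbb R^d$ to concepts. The *model completeness error* $\mathrm{MCE}$ is the smallest error with which any function of the concepts predicts $f$. For an $L_g$-Lipschitz head they prove

$$\mathrm{MCE}\le \mathrm{FE}\le L_g\,\mathrm{RE}, \tag{1}$$

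where $\mathrm{FE}$ and $\mathrm{RE}$ are the fidelity and reconstruction errors of a concept autoencoder.

Inequality (1) does not say whether an encoder with few active concepts and small $\mathrm{MCE}$ exists. Reconstruction may need about $d$ concepts, but $f(x)$ is a single number, so completeness could be much cheaper. For the same reason, counting the information in the code cannot prove a lower bound. A few bits always suffice to describe $f(x)$ approximately.

We determine when completeness is cheaper than reconstruction, in the worst case over ReLU heads with bounded spectral norms.

**Contributions.**

1. **A common complexity measure for encoders.** We observe that the usual discovery methods divide the latent space into polyhedra and read a few linear measurements on each. One lower bound therefore applies to all of them, however they are trained.
2. **A depth threshold for model completeness.** One hidden layer admits $O(1/\varepsilon^2)$ complete concepts, by a classical sampling argument (Theorem 1). Our main result is that two hidden layers can require $d^{1-\delta}$ active concepts at error of order $\delta^2$ (Theorem 2).
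3. **Limits on fidelity and attribution completeness.** The same lower bound holds for every decoder, every attribution rule computed from the concepts, and every sparsely activated ReLU replacement network within the size bound (Corollary 1).

## 2 Framework

The model decomposition and the error measures are those of Kůr et al. (2026). Norms are Euclidean for vectors and spectral for matrices. All maps are measurable, and logarithms are natural.

**Model.** A *model* is $f=g\circ h$ with $h\colon\mathcal X\to\mathbb R^d$ and $g\colon\mathbb R^d\to\mathbb R$, together with a distribution on $\mathcal X$. It is *normalized with $L$ hidden layers* if $\mathbb E\|h(x)\|^2\le1$ and

$$g(z)=\langle u,z_L\rangle+b_0,\qquad z_0=z,\qquad z_i=[W_iz_{i-1}+b_i]_+,$$

where $\|u\|\le1$ and every $\|W_i\|\le1$. Widths and biases are unrestricted. Such a head is $1$-Lipschitz.

**Completeness Errors.** For an encoder $E$ on $\mathbb R^d$, write $C=E\circ h$. Then

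$$\mathrm{MCE}(E)^2=\inf_\eta\mathbb E\,\bigl(f-\eta(C)\bigr)^2=\operatorname{Var}f-\operatorname{Var}\mathbb E[f\mid C].$$

The empty set of concepts has $\mathrm{MCE}^2=\operatorname{Var}f$. For a decoder $D$, attributions $\varphi_i$, and a baseline $b$, put

$$\mathrm{RE}^2=\mathbb E\|h-D(C)\|^2,\qquad \mathrm{FE}^2=\mathbb E\bigl(f-g(D(C))\bigr)^2,\qquad \mathrm{ATE}^2=\mathbb E\Bigl(f-b-\sum_i\varphi_i\Bigr)^2.$$

**Polyhedral Encoder.** An encoder has *type $(N,m,s)$ with exception probability $\beta$* if there are disjoint *cells* $P_1,\dots,P_N\subseteq\mathbb R^d$ such that:

- each cell is defined by at most $m$ affine inequalities, strict or not;
- on $P_i$ we have $E(z)=e_i(L_iz)$, where $L_i\in\mathbb R^{s\times d}$ and $e_i$ is arbitrary;
- $h(x)$ lies outside all cells with probability at most $\beta$.

We increase $m$ if necessary so that $m\ge d$. The *complexity* of the type is

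$$\kappa=(s+\log N+\log m)\log^8m .$$

There are no restrictions on weights, precision, or correlations between concept directions.

## 3 Overview of Concept Encoders

Table 1 lists the types of common encoders, which we verify in Appendix A. Here $M$ is the number of dictionary atoms or hidden units. For $M\ge d$ and $1\le s\le M$, every row has $\kappa=O(s\log^9M)$.

**Table 1.** Types of concept encoders, before $m$ is increased to $d$.

| Encoder | Cells | Inequalities | Measurements |
|---|---|---|---|
| Any function of $s$ linear probes (PCA, NMF, soft $k$-means) | $1$ | $0$ | $s$ |
| Nearest of $M$ centroids | $M$ | $M$ | $0$ |
| ReLU or JumpReLU sparse autoencoder, at most $s$ units active | $(M+1)^s$ | $M$ | $s$ |
| ReLU network of any depth, at most $s$ units active in total | $(M+1)^s$ | $M$ | $s$ |
| TopK sparse autoencoder keeping $s$ units | $M^s$ | $sM$ | $s$ |
| Plain or orthogonal matching pursuit, $s$ steps | $(2M)^s$ | $2sM$ | $s$ |
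| Lasso, at most $s$ atoms active | $(2M+1)^s$ | $2M$ | $s$ |

If the number of active concepts varies with the input and has mean at most $\bar s$, Markov's inequality gives these types with $s=\lceil\bar s/\beta\rceil$.

Some restriction on encoders is necessary, since $E=g$ is a single complete concept that explains nothing. Bounding only the number of cells would not be enough either, since two cells of arbitrary shape could record whether $g$ exceeds its mean.

## 4 Completeness Guarantees and Their Limits

**Common Assumptions and Notation.** Constants $c>0$ and constants in $O(\cdot)$ are absolute and may change between occurrences.

### 4.1 One Hidden Layer

**Theorem 1 (Dimension-free completeness).** *For every normalized model with one hidden layer and every $k\ge1$, there are concepts $\pi_i(z)=[\langle w_i,z\rangle+\beta_i]_+$, $i\le k$, and an affine map $\eta$ such that $E=(\pi_1,\dots,\pi_k)$ satisfies*

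$$\mathrm{MCE}(E)^2\le\mathbb E\bigl(f-\eta(C)\bigr)^2\le 1/k .$$

The proof is in Appendix B.1. Because $\eta$ is affine, its $k$ linear terms are attributions with $\mathrm{ATE}\le1/\sqrt k$. They are computed from $\eta$, without a decoder.

### 4.2 Two Hidden Layers

The hard model stores one bit in the variances of its latent coordinates.

**The Latent Distribution.** Fix an integer $r\ge5$ with $r\le\log d$. Let $q$ be the largest power of two with $qr^3\le d$. Let $H$ be an orthogonal $q\times q$ Hadamard matrix, with entries $\pm q^{-1/2}$.

1. Draw a uniform bit $B$.
2. Given $B$, draw independent $U_1,\dots,U_q$, where $U_a+r/2$ is $\mathrm{Binomial}(r,1/2)$ conditioned to have parity $B$.
3. Set $Y=HU$ and $\theta_i=1+\frac12\sin(Y_i/r)$.
4. Given $U$, draw independent $Z_{ij}\sim\mathcal N(0,\theta_i^2)$ for $i\le q$ and $j\le r^3$. Complete $Z$ to a vector in $\mathbb R^d$ with independent standard Gaussians.

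The input is $Z$, and the latent vector is $h=Z/(2\sqrt d)$.

**The Prediction Head.** Define

$$\psi(t)=[t]_++2\sum_{j=1}^{r-1}(-1)^j[t-j]_+ .$$

This function is $1$-Lipschitz, and $\psi(j)=j\bmod2$ for $j=0,\dots,r$. Put

$$\widehat Y_i=2r\Bigl(\frac{\sqrt{\pi/2}}{r^3}\sum_{j}|Z_{ij}|-1\Bigr),\qquad G=\frac1q\sum_{a=1}^q\psi\bigl((H^\top\widehat Y)_a+r/2\bigr). \tag{2}$$

The first layer estimates the scales. The second undoes the rotation and reads the parities. The model output is $f=c\,G/r^2$.

**Theorem 2 (Two hidden layers can require almost $d$ concepts).** *There are absolute constants $r_0$ and $c>0$ such that the following holds for all integers $r,d$ with $r_0\le r\le\log d$. The model above is normalized, has two hidden layers of width at most $2d$, and has $\operatorname{Var}f\ge c/r^4$. Every encoder with exception probability $\beta$ and complexity*

$$\kappa\le c\,r^{-3}d^{\,1-4/r} \tag{3}$$

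*satisfies*

$$\mathrm{MCE}(E)^2\ge\bigl(1-4\beta-O(r^4/\sqrt d)\bigr)\operatorname{Var}f .$$

The proof is in Appendix B.4. The encoder may be designed with full knowledge of the model and the distribution. Inserting identity layers extends the theorem to every greater depth.

### 4.3 Fidelity and Attribution Completeness

**Corollary 1 (Large dictionaries do not help).** *Fix $\delta\in(0,1)$. For all large $d$ there is a normalized model with two hidden layers and $\operatorname{Var}f\ge c\,\delta^4$ with the following property. Uniformly over the encoders of Table 1 with $M\le\exp(d^{\delta/20})$ and $s\le d^{1-\delta}$,*

$$\mathrm{MCE}^2\ge(1-o(1))\operatorname{Var}f\qquad\text{as }d\to\infty .$$

*For ReLU, JumpReLU, and Lasso encoders, the sparsity bound need only hold on average. The same lower bound holds for $\mathrm{FE}^2$ and $\mathrm{RE}^2$ with any decoder, and for $\mathrm{ATE}^2$ with any attributions that are functions of $C$.*

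*Proof.* Take $r=\max(r_0,\lceil8/\delta\rceil)$. If the sparsity varies, use Markov's inequality with $\beta=1/\log d$. Then $\kappa=O(d^{1-11\delta/20}\log d)=o(d^{1-4/r})$, so (3) holds for large $d$. The claims about $\mathrm{FE}$ and $\mathrm{RE}$ follow from (1) with $L_g=1$. Finally, $b+\sum_i\varphi_i$ is a function of $C$, so $\mathrm{ATE}\ge\mathrm{MCE}$. ∎

The last assertion covers insertion, occlusion, gradient-times-input, Shapley values, and integrated gradients on the concept representation. The fourth row of Table 1 gives a statement about replacement models. A ReLU network of any depth, with this size and sparsity, predicts $f$ asymptotically no better than a constant.

The $d$ latent coordinates are always complete, so the exponent cannot exceed one. Taking $r=\lfloor\log d\rfloor$ comes closer to this limit. For dictionaries of polynomial size, error $c/\log^2d$ requires at least of order $d/\log^{12}d$ active concepts.

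The choice of layer matters as well. If the hard model is split after its first hidden layer, Theorem 1 applies. Moving the split by one layer thus changes the number of concepts needed from more than $d^{1-\delta}$ to $O(\delta^{-4})$.

### 4.4 Why the Concepts Miss the Bit

The two conditional laws of $U_a$ share their first $r-1$ moments. It therefore suffices to show that the law of the code is nearly a polynomial of degree less than $r$ in each $U_a$.

Call a family $\Sigma(t)$ of complex symmetric matrices *admissible* if it is holomorphic for $|t|<1$, is real for real $t$, and satisfies $\|\Sigma(t)-I\|\le|t|/4$. An *event of type $(N,m,s)$* is a set $\bigcup_i\bigl(P_i\cap L_i^{-1}(S_i)\bigr)$, with $P_i,L_i$ as in Section 2 and arbitrary measurable $S_i$.

**Proposition 1 (Polyhedral events depend smoothly on the covariance).** *Let $d\ge3$, let $\mathcal A\subseteq\mathbb R^d$ be an event whose type has complexity $\kappa$, and let $\Sigma$ be admissible. There is a holomorphic function $\Phi$ on the disk $|t|<c/\sqrt\kappa$, with $|\Phi|=O(1)$, such that for real $t$ in this disk*

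$$\Bigl|\Pr_{z\sim\mathcal N(0,\Sigma(t))}[z\in\mathcal A]-\Phi(t)\Bigr|\le5d^{-3}.$$

The proof is in Appendices B.2 and B.3. Changing one $U_a$ changes every variance by $O(1/\sqrt q)$. The Taylor remainder is then $O(\sqrt{\kappa/q})^{r}$, which is small enough to sum over all $q$ coordinates.

## 5 Related Work

**Completeness.** Yeh et al. (2020) introduced a completeness score for concepts. Kůr et al. (2026) define the error used here and bound it from above. Deshpande (2026) shows that reconstruction error and sparsity do not determine which linear readouts survive. Braun et al. (2024) train dictionaries directly on output fidelity. Theorem 2 limits what any such objective can achieve.

**Limits of Sparse Representations.** The closest lower bound we know is due to Boix-Adserà (2025). On Gaussian inputs, a hard-gated mixture of experts with fewer than $d/2$ active neurons and at most $e^{cd}$ configurations cannot approximate the identity map. This is a reconstruction bound. It allows arbitrary cells and therefore has no analogue for a scalar output. Garg et al. (2026) bound the dimension needed to read sparse features with linear probes. Awasthi et al. (2024) bound the noise sensitivity of sparsely activated networks with one hidden layer on the hypercube. We know of no earlier result that rules out complete sparse concepts for a small, norm-bounded scalar head.

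**Depth and Compression.** Theorem 1 is Maurey's sampling argument (Pisier, 1981; Barron, 1993), with units sampled according to their squared weights, similarly to Daniely and Granot (2019). Classical depth separations (Eldan and Shamir, 2016; Daniely, 2017; Safran et al., 2024) exclude a *linear* function of one layer of features. Model completeness allows an arbitrary function, and our encoders may be deep. Wang et al. (2026) compress deep analytic networks, with width bounds designed for fixed input dimension.

**Proof Techniques.** Hiding structure behind an orthogonal transform comes from Forrelation (Aaronson and Ambainis, 2015; Raz and Tal, 2019). Its iterated versions give nearly linear query lower bounds (Bansal and Sinha, 2021; Sherstov et al., 2021). Even and odd binomial laws were used for streaming lower bounds by Li and Woodruff (2016), and Lindeberg's replacement method was applied to polytopes by Harsha et al. (2012). Our Lemma 2 is a higher-codimension relative of Nazarov's (2003) boundary estimate. We use it as one uses Håstad's (1986) switching lemma, with Gaussian restrictions as in Kelley and Meka (2022).

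## 6 Conclusion

A normalized head with one hidden layer always has a small complete set of concepts. With two hidden layers, completeness can require almost as many active concepts as there are latent coordinates. A general guarantee for sparse explanations must therefore use assumptions about the data or about training, beyond the size, depth, and weight norms of the head.

The lower bound is asymptotic and concerns a constructed model. It does not show that trained networks are hard to explain, and its constants are not meant for practical dimensions. We leave open whether $\Omega(d)$ concepts can be necessary at fixed depth and fixed error.

## A Instantiations of Concept Encoders

Ties are broken by index. This only determines which inequalities are strict.

**Linear Probes and Clustering.** With $s$ atoms $u_j$, the PCA coefficients depend on $z$ only through the products $\langle u_j,z\rangle$. So do the nonnegative least-squares coefficients (of minimum norm, if not unique) and the softmax of the negative squared distances. Any encoder whose first layer has $s$ units has the same type. Nearest-centroid encoders are constant on Voronoi cells.

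**ReLU and JumpReLU Networks.** Allow each preactivation to be an affine function of $z$ and of all earlier activations, and let the code be the vector of all activations. Fix an active set of size at most $s$. By induction over the units, every preactivation becomes an affine function of $z$, and this active set occurs exactly when $M$ affine inequalities hold. The activations depend only on the linear forms in $z$ read directly by the active units. There are at most $s$ of these.

**TopK and Matching Pursuit.** A TopK support is specified by comparing each selected unit with each unselected one. For matching pursuit, fix the sequence of signed atoms. Every residual is then linear in $z$, and each step imposes at most $2M$ comparisons. In both cases the code depends only on the products of $z$ with the selected vectors.

**Lasso.** Assume, as holds for atoms in general position, that solutions are unique and active atoms are linearly independent. Let $A$ have the active atoms as rows, let $\epsilon$ be their signs, and let $\lambda$ be the penalty. The active coefficients are $v=(AA^\top)^{-1}(Az-\lambda\epsilon)$. The cell is given by $\epsilon_jv_j>0$ for active atoms and $|\langle u_j,z-A^\top v\rangle|\le\lambda$ for the others.

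## B Proofs for Section 4

We write $\mu$ for standard Gaussian measure, $\mathbb B$ for the closed unit ball, and $\Pi_V$ for orthogonal projection onto $V$. We use the bound $\Pr[\chi^2_n>x]\le2^{n/2}e^{-x/4}$.

### B.1 Proof of Theorem 1

Assume $u\ne0$. Let $\pi_i$ be the hidden units and put $a_i(z)=\pi_i(z)-\pi_i(0)$. Then

$$g(z)=g(0)+\sum_iu_ia_i(z),\qquad \sum_ia_i(z)^2\le\|W_1z\|^2\le\|z\|^2 .$$

Draw an index $I$ with probabilities $u_i^2/\|u\|^2$. The variable $\|u\|^2a_I(z)/u_I$ has mean $g(z)-g(0)$ and second moment at most $\|z\|^2$. An average of $k$ independent copies therefore has mean squared error at most $\|z\|^2/k$. Integrate over $z=h(x)$ and fix a choice of indices that does no worse than the average. ∎

### B.2 Gaussian Points Are Rarely Near Many Facets

**Lemma 1.** *Let $K$ be a closed convex set with $\mu(K)\ge e^{-\Psi}$, and let $a$ be the mean of $\mu$ conditioned on $K$. Then $a$ is interior to $K$ and $\|a\|^2\le2\Psi$. Moreover, there is a symmetric matrix $0\prec Q\preceq I$ with*

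$$\operatorname{tr}(I-Q)\le4\Psi,\qquad\det Q\ge e^{-\Psi},\qquad a+\tfrac12Q\mathbb B\subseteq K .$$

*Proof.* The conditioned measure has a density, so its mean is interior. Let $\Gamma$ be its covariance, with eigenvalues $\nu_i$. Its relative entropy with respect to $\mu$ is at most $\Psi$. Since Gaussians maximize entropy for a given covariance,

$$\|a\|^2+\sum_i(\nu_i-1-\log\nu_i)\le2\Psi .$$

Let $Q$ have the eigenvectors of $\Gamma$ and the eigenvalues $\min(2\sqrt{\nu_i},1)$. Every summand above is nonnegative. If $\nu_i<1/4$, the summand is at least $1/2$ and at least $\log(1/(4\nu_i))$. This gives the trace and determinant bounds.

Suppose $K\subseteq\{\langle w,z\rangle\le b\}$. Under the conditioned measure, $b-\langle w,z\rangle$ is nonnegative and has a log-concave density. Such a variable $X$ satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ (Karlin et al., 1961). Hence

$$\tfrac12\|Qw\|\le\|\Gamma^{1/2}w\|\le b-\langle w,a\rangle .$$

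The ellipsoid thus lies in every closed halfspace containing $K$. ∎

Let $P=\{z:\langle w_j,z\rangle\le b_j,\ j\le m\}$, and define the slacks $\mathrm{sl}_j(z)=b_j-\langle w_j,z\rangle$. A *$\rho$-chain at $z$* is a sequence $j_1,\dots,j_k$ with linearly independent normals such that

$$\mathrm{sl}_{j_i}(z)\le\rho\,\operatorname{dist}\bigl(w_{j_i},\operatorname{span}(w_{j_1},\dots,w_{j_{i-1}})\bigr)\qquad\text{for all }i\le k .$$

**Lemma 2.** *Let $m\ge d\ge3$, $\ell=\log m$, $T\ge\ell$, and $\rho=1/(12000\,\ell)$. The points of $P$ that have a $\rho$-chain of length at least $10^4T\ell^2$ have Gaussian measure at most $e^{-T}+d^{-3}\mu(P)$.*

*Proof.* We may assume $\mu(P)>e^{-T}$. By intersecting with growing cubes, we may assume that $P$ is bounded and has at most $3m$ inequalities. Put

$$n=\lceil10T\rceil,\qquad\Psi=20n\ell,\qquad\alpha=1/(1000\,\ell).$$

If $n\ge d$, no chain has the stated length, so assume $n<d$.

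Call a point $a$ *central* if $\|a\|\le6\sqrt\Psi$ and $a+\frac12Q\mathbb B\subseteq P$ for some symmetric $0\preceq Q\preceq I$ with $\operatorname{tr}(I-Q)\le5\Psi$. In the relative interior of each face $F$ choose a point $a_F$, central if possible. For $F=P$ use the point and matrix of Lemma 1.

The polytope is the union of the pyramids with apex $a_P$ over its facets, and these pyramids have disjoint interiors. Repeat this subdivision within the facets, $n$ times in all. Almost every $z\in P$ then has a unique representation

$$z=\sum_{j<n}\lambda_ja_j+\Bigl(1-\sum_{j<n}\lambda_j\Bigr)y,\qquad a_j=a_{F_j},\quad y\in\operatorname{relint}F_n, \tag{4}$$

with positive weights. Here $P=F_0\supset\dots\supset F_n$ is a flag in which each face is a facet of the preceding one. There are at most $(3m+1)^n\le e^{3n\ell}$ such flags with at most $n$ steps.

Let $i\ge1$ be the first index below $n$ with $a_i$ not central, or $i=n$ if there is none. Put $\Lambda=\sum_{j<i}\lambda_j$, so that

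$$z\in\sum_{j<i}\lambda_ja_j+(1-\Lambda)F_i . \tag{5}$$

We discard four sets of points and show that the remaining points have no long chain.

*Step 1: large projections.* Let $V_F$ be the orthogonal complement of the direction space of $F$. Discard $z$ if some face $F$ of codimension less than $n$ has $\|\Pi_{V_F}z\|^2>\Psi$, or has a central $a_F$ with $\langle a_F,z\rangle>6\Psi$. The discarded measure is at most

$$e^{3n\ell}\bigl(2^{n/2}e^{-\Psi/4}+e^{-\Psi/2}\bigr)\le e^{-n}.$$

*Step 2: remaining points with $\Lambda\le\alpha$ and $i<n$.* Fix $F_0,\dots,F_i$ and put $V=V_{F_i}$. The projections onto $V$ of $a_0,\dots,a_{i-1}$ and of $F_i$ are affinely independent points, because $a_j$ lies outside the affine hull of $F_{j+1}$. Thus $v=\Pi_Vz$ determines $\lambda_0,\dots,\lambda_{i-1}$. It therefore determines the set $K_v\subseteq v+V^\perp$ on the right of (5).

Suppose that $K_v-v$ has Gaussian measure at least $e^{-\Psi}$ in $V^\perp$. Lemma 1 and Step 1 give $x\in\operatorname{relint}K_v$ with $\|x\|^2\le3\Psi$ and $x+\frac12Q\mathbb B\subseteq K_v$. Here $Q$ is extended by zero on $V$, so $\operatorname{tr}(I-Q)\le4\Psi+n\le5\Psi$. The point

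$$x'=\frac{x-\sum_{j<i}\lambda_ja_j}{1-\Lambda}\in\operatorname{relint}F_i$$

satisfies $x'+\frac12Q\mathbb B\subseteq F_i$ and

$$\|x'\|\le\frac{(\sqrt3+6\alpha)\sqrt\Psi}{1-\alpha}\le6\sqrt\Psi .$$

So $x'$ is central, contradicting the choice of $a_i$.

Every such slice therefore has measure less than $e^{-\Psi}$. By Fubini's theorem and a union bound over flags, this step discards at most $e^{3n\ell-\Psi}\le e^{-n}$.

*Step 3: remaining points with $\Lambda\le\alpha$ and $i=n$.* In (4), keep the flag and $y$, and replace each $\lambda_j$ by $2\lambda_j/(1+\Lambda)$. This defines an injective map

$$\mathcal Tz=\frac{z+\sum_{j<n}\lambda_ja_j}{1+\Lambda}.$$

On a fixed flag, the volume element is proportional to $(1-\Lambda)^{d-n}\,d\lambda\,dy$. The change of $\lambda$ has Jacobian $2^n(1+\Lambda)^{-n-1}$, and it divides $1-\Lambda$ by $1+\Lambda$. Hence $\mathcal T$ has Jacobian $2^n(1+\Lambda)^{-d-1}$.

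Split the points into at most $d$ classes, each with $\Lambda\in[\Lambda_0,\Lambda_0+1/d]$ for some $\Lambda_0\ge0$. On one class, the injective map $(1+\Lambda_0)\mathcal T$ has Jacobian at least $2^n/6$. By Step 1,

$$\tfrac12\|(1+\Lambda_0)\mathcal Tz\|^2-\tfrac12\|z\|^2\le6\alpha\Psi+18\alpha^2\Psi\le0.14\,n .$$

The map therefore multiplies Gaussian measure by at least $2^ne^{-0.14n}/6\ge e^{n/2}/6$. Its image has measure at most one, so this step discards at most $6d\,e^{-n/2}$.

Steps 1–3 together discard at most $8d\,e^{-5T}\le e^{-T}$.

*Step 4: points with $\lambda_0<\epsilon$, where $\epsilon=d^{-4}$.* Up to a null set, $\{\lambda_0\ge\epsilon\}=\epsilon a_P+(1-\epsilon)P$. By convexity of the squared norm and Jensen's inequality, this set has measure at least

$$(1-\epsilon)^d\int_Pe^{\epsilon(\|z\|^2-\|a_P\|^2)/2}\,d\mu(z)\ge(1-\epsilon)^d\mu(P).$$

So this step discards at most $d^{-3}\mu(P)$.

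*Step 5: the remaining points.* These have $\Lambda>\alpha$ and $\lambda_0\ge d^{-4}$. Let $Q_j$ be the matrix of the central point $a_j$, and put $Q=\sum_{j<i}\lambda_jQ_j$. By (5) and convexity, $z+\frac12Q\mathbb B\subseteq P$. Equivalently, $\|Qw_j\|\le2\,\mathrm{sl}_j(z)$ for every $j$.

Since $0\preceq Q/\Lambda\preceq I$ and $\operatorname{tr}(I-Q/\Lambda)\le5\Psi$, at most $10\Psi$ eigenvalues of $Q$ are below $\alpha/2$. For those eigenvalues we use $Q\succeq d^{-4}Q_0$, where $Q_0\preceq I$ and $\det Q_0\ge e^{-\Psi}$. The product of the $k$ smallest eigenvalues of $Q$ is thus at least $d^{-40\Psi}e^{-\Psi}(\alpha/2)^k$.

Consider a $\rho$-chain of length $k$. The $k$-dimensional volume spanned by its normals is the product of the distances in the definition of a chain. By Hadamard's inequality, $Q$ multiplies this volume by at most $(2\rho)^k=(\alpha/6)^k$. It also multiplies the volume by at least the product of its $k$ smallest eigenvalues. Hence $3^k\le e^{41\Psi\ell}$, which gives $k<10^4T\ell^2$. ∎

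### B.3 Proof of Proposition 1

Let the type be $(N,m,s)$, with nonempty cells and nonzero normals. Take $\ell$ and $\rho$ from Lemma 2, and put

$$T=s+\log N+3\ell,\quad k=2\lceil10^4T\ell^2\rceil,\quad K=2k,\quad R=20\sqrt\ell,\quad\tau=\Bigl(\frac{\rho}{4R}\Bigr)^2 .$$

The family $\Gamma(t)=I+(\Sigma(\tau t)-I)/\tau$ is admissible. For real $t$, write $z\sim\mathcal N(0,\Sigma(\tau t))$ as

$$z=y+\sqrt\tau\,\xi,\qquad y\sim\mathcal N(0,(1-\tau)I),\qquad\xi\sim\mathcal N(0,\Gamma(t)),$$

with $y$ and $\xi$ independent. The law of $y$ does not depend on $t$. We construct the approximation for $|t|<K^{-1/2}$. This suffices, because the radius in the original parameter is then $\tau/\sqrt K\ge c/\sqrt\kappa$. Until the last step, $t$ is real.

**A Test for One Cell.** Fix $y$ and a cell $P$ with matrix $L$. Maintain a subspace $V$, initially the row space of $L$, and the point $\hat z=y+\sqrt\tau\,\Pi_V\xi$. Call inequality $j$ *unsettled* if $w_j\notin V$ and

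$$\mathrm{sl}_j(\hat z)<R\sqrt\tau\,\operatorname{dist}(w_j,V).$$

Repeatedly add to $V$ the normal of the first unsettled inequality, stopping when none is left or after $k$ additions. The test *accepts* if:

1. it made fewer than $k$ additions;
2. $\|\Pi_V\xi\|^2\le12K$;
3. $\hat z$ satisfies every inequality of $P$ whose normal lies in $V$.

Always $\dim V\le K$. Every decision depends only on the projection of $\xi$ onto the final $V$. For fixed $y$, acceptance is therefore a finite disjoint union of events

$$\{\Pi_{V_\iota}\xi\in S_\iota\},\qquad S_\iota\subseteq\{v\in V_\iota:\|v\|^2\le12K\}, \tag{6}$$

indexed by the sequence $\iota$ of additions. On each event, $Lz=L\hat z$ is determined by $\Pi_{V_\iota}\xi$.

**False Acceptance.** Condition on $\Pi_V\xi=v\in S_\iota$, where $V=V_\iota$. The component of $\xi$ in $V^\perp$ is Gaussian with covariance at most $\frac54I$. Its mean has norm at most $\frac{|t|}4\cdot\frac43\|v\|<2$.

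Inequalities with normal in $V$ hold at $z$. Any other inequality can fail only if $\langle\hat w_j,\xi\rangle\ge R$, where $\hat w_j$ is the unit vector along $\Pi_{V^\perp}w_j$. This has probability at most $m^{-4}$. So, given $y$ and acceptance, $z\in P$ with probability at least $1-m^{-3}$.

The cells are disjoint, so for every $y$,

$$\sum_{P}\Pr[\text{the test for }P\text{ accepts}\mid y]\le\frac1{1-m^{-3}}\le2 . \tag{7}$$

The probabilities of false acceptance sum to at most $2m^{-3}$.

**False Rejection.** Write $\xi=\Gamma^{1/2}\zeta$ with $\zeta$ standard Gaussian. The test makes at most $K$ adaptive linear measurements of $\zeta$. After Gram–Schmidt orthogonalization, each answer is standard Gaussian given the earlier ones. Thus $\|\Pi_{\Gamma^{1/2}V}\zeta\|^2$ is stochastically dominated by $\chi^2_K$. Since $\|\Pi_V\xi\|^2\le2\|\Pi_{\Gamma^{1/2}V}\zeta\|^2$, condition 2 fails with probability at most $e^{-K}$.

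Suppose that $z\in P$, condition 2 holds, and the test rejects. Condition 3 holds automatically, so the test made $k$ additions. The vectors $\hat w_j$, each taken at the time of its addition, are orthonormal and lie in the final $V$. At most $12K/R^2\le k/2$ of them have $|\langle\hat w_j,\xi\rangle|>R$. For each of the others, with $V$ and $\hat z$ as they were just before its addition,

$$\mathrm{sl}_j(z)=\mathrm{sl}_j(\hat z)-\sqrt\tau\operatorname{dist}(w_j,V)\langle\hat w_j,\xi\rangle\le2R\sqrt\tau\operatorname{dist}(w_j,V).$$

These inequalities form a $(\rho/2)$-chain at $z$ of length at least $k/2$, since replacing $V$ by a smaller span only increases the distances.

Now change variables so that $z$ is standard Gaussian. The slacks are unchanged. The normals are multiplied by $\Sigma(\tau t)^{1/2}$, which shrinks distances by a factor of at most two. We obtain a $\rho$-chain, and Lemma 2 applies. Summed over the disjoint cells, the probability of false rejection is at most

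$$N(e^{-K}+e^{-T})+d^{-3}\le3d^{-3}.$$

**Analytic Continuation.** Let $S'_\iota\subseteq S_\iota$ be the part on which $L\hat z$ belongs to the set that $\mathcal A$ prescribes for the cell. Let $p^V_t$ be the density of $\Pi_V\xi$ on $V$, and define

$$\Phi(t)=\mathbb E_y\sum_P\sum_\iota\int_{S'_\iota}p_t^{V_\iota}(v)\,dv .$$

By the two preceding steps, $|\Phi(t)-\Pr[z\in\mathcal A]|\le5d^{-3}$ for real $|t|<K^{-1/2}$.

Fix $V$ and $v$ as in (6), and let $\Gamma_V$ be the compression of $\Gamma$ to $V$. The function

$$u(t)=\log\frac{p^V_t(v)}{p^V_0(v)}=-\tfrac12\operatorname{tr}\log\Gamma_V(t)-\tfrac12v^\top\bigl(\Gamma_V(t)^{-1}-I\bigr)v$$

extends holomorphically to $|t|<1$, where $|u|\le3K$. By Cauchy's estimate, $|u''|\le24K$ for $|t|<1/2$.

On the real axis $u'$ is real, so a step in the imaginary direction does not change $\operatorname{Re}u$ to first order. For complex $|t|<K^{-1/2}$, Taylor's formula gives

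$$\operatorname{Re}u(t)\le u(\operatorname{Re}t)+12K(\operatorname{Im}t)^2,\qquad\text{so}\qquad|p^V_t(v)|\le e^{12}\,p^V_{\operatorname{Re}t}(v).$$

Integrating and using (7) at $\operatorname{Re}t$ yields $|\Phi(t)|\le2e^{12}$. The integrands are holomorphic and dominated by $e^{3K}p_0^V$, so $\Phi$ is holomorphic. ∎

### B.4 Proof of Theorem 2

**Normalization.** The first layer computes $[\pm h_{ij}/\sqrt2]_+$. It has norm one and width at most $2d$, and the two units for a coordinate sum to $|Z_{ij}|/\sqrt{8d}$. Since $d<2qr^3$, the vector $\widehat Y$ is an affine function of this layer whose linear part has norm $O(r\sqrt q)$.

The second layer contains $r$ shifted copies of each coordinate of $H^\top\widehat Y$. It has width $qr\le d$ and norm $O(r^{3/2}\sqrt q)$. The output weights in (2) have norm at most $2\sqrt{r/q}$. The product of the three norms is $O(r^2)$. By positive homogeneity, $cG/r^2$ is computed with all norms at most one. Finally, $\theta_i\le3/2$ gives $\mathbb E\|h\|^2\le9/16$.

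**The Head Recovers the Bit.** For every polynomial $p$ of degree less than $r$,

$$\sum_{j=0}^r(-1)^j\binom rjp(j)=0 .$$

Hence the two conditional laws of $U_a$ have the same moments of degree less than $r$. In particular, both are centered.

Hoeffding's inequality gives $\Pr[|U_a|>x\mid B]\le4e^{-2x^2/r}$. Given $B$, each $Y_i$ is a unit-norm combination of independent centered subgaussian variables, so $\mathbb EY_i^6=O(r^3)$.

Given $U$, the variable $\widehat Y_i$ has mean $r\sin(Y_i/r)$ and variance $O(1/r)$. Since $|r\sin(y/r)-y|\le|y|^3/(6r^2)$, we obtain $\mathbb E(\widehat Y_i-Y_i)^2=O(1/r)$.

Replacing $\widehat Y$ by $Y$ in the formula for $G$ gives exactly $B$. Thus $|G-B|\le\|\widehat Y-Y\|/\sqrt q$ and $\mathbb E(G-B)^2=O(1/r)$. For $r_0$ large enough,

$$\Delta:=\mathbb E[G\mid B=1]-\mathbb E[G\mid B=0]\ge\tfrac12,\qquad\operatorname{Var}G\ge\frac{\Delta^2}4\ge\frac1{16}. \tag{8}$$

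This proves $\operatorname{Var}f\ge c/r^4$.

**The Bit Accounts for Almost All the Variance.** As a function of $Z$, $G$ is Lipschitz with constant $3r/\sqrt{qr^3}$. The Gaussian Poincaré inequality gives $\operatorname{Var}(G\mid U)=O(r^2/d)$.

Put $\bar G(U)=\mathbb E[G\mid U]$, and let $d_H$ denote Hamming distance. Using the same standard Gaussians for $U$ and $U'$ gives $\mathbb E\|Z-Z'\|^2\le r\|U-U'\|^2/4$. Therefore

$$\bigl(\bar G(U)-\bar G(U')\bigr)^2\le\frac{9}{4q}\|U-U'\|^2\le\frac{9r^2}{4q}\,d_H(U,U').$$

Given $B$, the law of $U$ is a product measure. If a set $S$ has probability at least $1/2$, then $d_H(U,S)$ vanishes with probability at least $1/2$. Its variance is at most $q/2$ by the Efron–Stein inequality, so its mean is at most $\sqrt q$. Apply this to the sets where $\bar G$ is at most, and at least, its conditional median. We obtain $\operatorname{Var}(\bar G\mid B)=O(r^2/\sqrt q)$, and hence

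$$v:=\mathbb E\operatorname{Var}(G\mid B)=O(r^4/\sqrt d). \tag{9}$$

**The Concepts Miss the Bit.** Fix a measurable set of codes. Let $\mathcal A$ be the event that $h$ lies in some cell and $E(h)$ belongs to this set. It has type $(N,m,s)$, and invertible linear changes of variables preserve the type.

Fix all coordinates of $U$ except $U_a=x$. Then $Y_i=y_i\pm x/\sqrt q$ with $y_i$ real. Put $x=t\,r\sqrt q/20$. For complex $|t|<1$, the bounds $\theta_i(0)\ge1/2$ and $|\cos\zeta|\le2$ for $|\operatorname{Im}\zeta|\le1$ give

$$\bigl|\theta_i(x)/\theta_i(0)-1\bigr|\le|t|/10 .$$

After dividing block $i$ of $Z$ by $\theta_i(0)$, the covariance is therefore an admissible family in $t$.

By Proposition 1, $\Pr[\mathcal A\mid U]$ is, for real $x$, within $5d^{-3}$ of a function that is holomorphic and $O(1)$ on the disk $|x|<\varrho=c\,r\sqrt{q/\kappa}$. Since $q>d/(2r^3)$, a small enough constant in (3) ensures

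$$\frac{r/2}{\varrho}\le\tfrac12\,d^{-2/r}.$$

By Cauchy's estimates, the Taylor polynomial of degree $r-1$ approximates $\Pr[\mathcal A\mid U]$ on $[-r/2,r/2]$ with error $O(d^{-2})$.

This polynomial has the same expectation under both laws of $U_a$. Switching one coordinate from the even law to the odd law thus changes $\Pr[\mathcal A]$ by $O(d^{-2})$, whatever the values of the other coordinates. Switching all $q$ coordinates in turn gives

$$\bigl|\Pr[\mathcal A\mid B=1]-\Pr[\mathcal A\mid B=0]\bigr|=O(1/d).$$

Under either value of $B$, the exception set has probability at most $2\beta$. The total variation distance between the two conditional laws of $C$ therefore satisfies

$$\mathrm{TV}\le2\beta+O(1/d). \tag{10}$$

**Combining the Estimates.** Let $p=\Pr[B=1\mid C]$. Since $B$ is uniform, $\mathbb E(2p-1)^2\le\mathbb E|2p-1|=\mathrm{TV}$. Write

$$G-\mathbb EG=\Delta\bigl(B-\tfrac12\bigr)+\bigl(G-\mathbb E[G\mid B]\bigr)$$

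and condition on $C$. This gives $\operatorname{Var}\mathbb E[G\mid C]\le\frac12\Delta^2\,\mathrm{TV}+2v$. By (8), (9), and (10),

$$1-\frac{\mathrm{MCE}(E)^2}{\operatorname{Var}f}=\frac{\operatorname{Var}\mathbb E[G\mid C]}{\operatorname{Var}G}\le2\,\mathrm{TV}+32v\le4\beta+O(r^4/\sqrt d).\qquad∎$$
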